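# Treewidth and the rank of the Gomory-Chvátal and Lovász-Schrijver relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wainwright and Jordan proved that the Sherali-Adams and Lasserre relaxations of a 0-1 linear program of treewidth $t$ are exact at order $t+1$. We determine what treewidth guarantees for the classical procedures that their theorem leaves out. For Gomory-Chvátal cuts it guarantees almost nothing. A random construction gives $n$-vertex graphs, of maximum degree three and treewidth below an absolute constant, on which the edge relaxation of the stable set polytope has Chvátal rank $\Omega(n^2)$. This order is tight for bounded treewidth, and it appears to be the first superlinear bound for a relaxation with polynomially many inequalities. For the Lovász-Schrijver procedures and for split cuts, the worst-case rank of a linear system in $n$ variables is $\Theta(t\log(2n/t))$ when $n>t\ge5$. Treedepth, unlike treewidth, bounds all of these ranks independently of $n$. At treedepth $h$, the Lovász-Schrijver and split ranks are at most $h$, and the worst-case Chvátal rank is $2^{\Theta(h^2)}$.

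**Keywords:** Integer programming; Chvátal rank; lift-and-project; stable set polytope; treewidth; treedepth.

## 1 Introduction

Let $K\subseteq[0,1]^n$ be a polytope, and let $P$ be the convex hull of its 0-1 points. Several general procedures produce a sequence of relaxations leading from $K$ to $P$. The number of steps required is the *rank* of $K$. A basic problem is to bound the rank using only the pattern in which variables occur in constraints.

Wainwright and Jordan [21] gave such a bound for the Sherali-Adams and Lasserre procedures. For a linear system whose constraint hypergraph has treewidth $t$, both have rank at most $t+1$. Bienstock and Özbay [3] obtained a related result for packing problems. Later work studied converses [6] and the size of formulations at bounded treewidth [14, 17].

The introduction of [21] names two further methods that its theorem does not cover: Gomory-Chvátal cuts [7] and the Lovász-Schrijver procedure [18]. These return to the original variables after every step, as do split cuts [10]. In this paper we determine how all three depend on the hypergraph. The table gives worst-case ranks over linear systems, where $t_0$ is an absolute constant.

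| Procedure | Treewidth $t$ | Treedepth $h$ |
|---|---|---|
| Sherali-Adams, Lasserre [21] | at most $t+1$ | at most $h$ |
| Lovász-Schrijver, split | $\Theta(t\log(2n/t))$ for $n>t\ge5$ | at most $h$ |
| Gomory-Chvátal | $\Theta(n^2)$ for each fixed $t\ge t_0$ | $2^{\Theta(h^2)}$ |

The main result is the quadratic lower bound, which is of interest even without the restriction on treewidth. Eisenbrand and Schulz [13] proved that every polytope in the cube has Chvátal rank $O(n^2\log n)$. For the stable set problem, Chvátal, Cook and Hartmann [8] proved a linear lower bound. Rothvoß and Sanità [19] obtained the first superlinear bound, $\Omega(n^2)$. Their relaxation is the convex hull of one fractional point and all solutions of a knapsack constraint with exponentially large random weights. We know of no earlier superlinear bound for a system of polynomially many inequalities. We show that quadratic rank already occurs for $O(n)$ inequalities of the form $x_u+x_v\le1$, on graphs where dynamic programming finds a maximum-weight stable set with $O(n)$ arithmetic operations.

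From [19] we take the strategy of following a point along a ray towards $P$, and of using simultaneous Diophantine approximation to limit the progress of each round. The new ingredient is a vector that is badly approximable over an exponential range of scales, although it spans the kernel of a banded matrix with bounded entries. The corresponding equation can be enforced by a system of bounded width, whose auxiliary variables we then conceal from linear inequalities by encoding them as parities. Parity substitution is a standard device in proof complexity, and Fleming et al. [15] use it to bound the depth of cutting-plane refutations.

Cornuéjols and Lee [11] and Benchetrit et al. [2] also relate Chvátal rank to treewidth. Their upper bounds concern a different graph, the subgraph of the hypercube induced by the infeasible points.

## 2 Sequences of relaxations

### 2.1 Notation and set-up

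A *system* is a finite list of inequalities $c\cdot x\le\beta$ with $c\in\mathbb Z^n$ and $\beta\in\mathbb Q$. Its *coefficients* are the entries of the vectors $c$. We write $K$ for its solution set in $[0,1]^n$, and call $K$ a *formulation* of $P=\operatorname{conv}(K\cap\{0,1\}^n)$. The rank of $K$ under an operator is the least number of applications that yields $P$.

For a graph $G$, the polytope $\mathrm{STAB}(G)$ is the convex hull of the incidence vectors of stable sets. The *edge relaxation* $\mathrm{FRAC}(G)$ is the formulation with an inequality $x_u+x_v\le1$ for each edge $uv$.

### 2.2 Gomory-Chvátal and split closures

Set $K^{(0)}=K$ and

$$K^{(r+1)}=\Big\{x\ \Big|\ c\cdot x\le\big\lfloor\max_{y\in K^{(r)}}c\cdot y\big\rfloor\ \text{ for all }c\in\mathbb Z^n\Big\}.\tag{1}$$

The associated rank is the *Chvátal rank*. We use three known bounds, valid for every rational polytope $K\subseteq[0,1]^n$.

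- **(F1)** If $P=\emptyset$, the Chvátal rank is at most $n$ [4].
- **(F2)** If $P\ne\emptyset$ and $c\in\mathbb Z^n\setminus\{0\}$, then an inequality $c\cdot x\le\beta$ valid for $P$ is valid for $K^{(r)}$ for some $r=O(n^2+n\log\|c\|_\infty)$ [13].
- **(F3)** The Chvátal rank is $O(n^2\log 2n)$ [13].

The *split closure* $\mathrm{Sp}(K)$ is the intersection, over $c\in\mathbb Z^n$ and $\beta\in\mathbb Z$, of the sets $\operatorname{conv}\big(K\setminus\{x\mid\beta<c\cdot x<\beta+1\}\big)$.

### 2.3 Lovász-Schrijver hierarchy

Let $\widehat K$ be the cone generated by the vectors $(1,x)$ with $x\in K$. A point $x$ belongs to $N(K)$ if some symmetric matrix $Y$, indexed by $\{0,\dots,n\}$, satisfies

$$Ye_0=\operatorname{diag}Y=(1,x),\qquad Ye_j,\ Y(e_0-e_j)\in\widehat K\quad(j=1,\dots,n).\tag{2}$$

It belongs to $N_+(K)$ if $Y$ can also be chosen positive semidefinite [18]. The lift-and-project closure [1] is

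$$N_0(K)=\bigcap_j\operatorname{conv}\{x\in K\mid x_j\in\{0,1\}\}.$$

All these operators preserve inclusion, and

$$P\subseteq N_+(K)\subseteq N(K)\subseteq N_0(K),\qquad P\subseteq\mathrm{Sp}(K)\subseteq N_0(K).\tag{3}$$

## 3 Hypergraphs and the junction tree representation

### 3.1 Treewidth and treedepth

Following [21], the *canonical hypergraph* of a system has the variables as vertices and the supports of the inequalities as hyperedges. For $\mathrm{FRAC}(G)$ it is $G$ itself.

A *tree decomposition* is a tree whose nodes are sets of vertices, called bags. Every hyperedge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The *treewidth* is the least $t$ for which all bags can have size at most $t+1$. A graph has *bandwidth* at most $t$ if its vertices can be ordered so that neighbors are at most $t$ places apart. Such a graph has treewidth at most $t$.

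An *elimination forest* is a rooted forest on the vertices in which every hyperedge lies on a root-to-leaf path. Its height is the largest number of vertices on such a path. The *treedepth* $h$ is the least possible height. A hypergraph of treewidth $t$ has a set of at most $t+1$ vertices whose removal leaves components of at most half its size. Removing such sets recursively gives

$$h\le(t+1)\Big(\Big\lceil\log_2\frac n{t+1}\Big\rceil+1\Big).\tag{4}$$

### 3.2 Junction tree representation

Fix a tree decomposition. The junction tree theorem, in the form of [21, Lemma 1], states that $x\in P$ if and only if there are probability distributions $\mu_B$ on $\{0,1\}^B$, one for each bag, with the following properties:

1. Each $\mu_B$ is supported on assignments that satisfy all inequalities with support in $B$.
2. Distributions of adjacent bags have the same marginal on their intersection.
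3. For each $j$, coordinate $j$ has mean $x_j$ in a bag containing $j$.

An elimination forest gives a tree decomposition with one bag for each vertex $v$, consisting of $v$ and its ancestors.

## 4 Rank based on treewidth and treedepth

### 4.1 Statement of results

**Theorem 1.**

*(a) For every $t$ there is a constant $C_t$ such that every system in $n$ variables of treewidth at most $t$ has Chvátal rank at most $C_tn^2$.*

*(b) There are absolute constants $t_0$ and $\delta>0$ with the following property. For all sufficiently large $n$, there is an $n$-vertex graph $G$, of maximum degree at most three and bandwidth at most $t_0$, such that $\mathrm{FRAC}(G)$ has Chvátal rank at least $\delta n^2$. The same bound holds for every formulation of $\mathrm{STAB}(G)$ whose coefficients have absolute value at most $2^{\delta n}$.*

**Theorem 2.** *Every system of treedepth $h$ has Chvátal rank at most $2^{h^2+O(h)}$. For all sufficiently large $h$, there is a graph of treedepth at most $h$ whose edge relaxation has Chvátal rank $2^{\Omega(h^2)}$.*

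**Theorem 3.**

*(a) Under each of $N_0$, $N$, $N_+$ and $\mathrm{Sp}$, the rank of a system is at most its treedepth, and hence at most the right side of (4).*

*(b) For all $n>t\ge5$, some system in $n$ variables of treewidth at most $t$ has rank $\Omega(t\log(2n/t))$ under all four operators.*

*(c) The graphs in Theorem 1(b) can be chosen so that $\mathrm{FRAC}(G)$ has $N_+$-rank at least $\log_2n-O(1)$.*

**Remarks:**

(a) On a single family of stable set problems, the Sherali-Adams rank is thus $O(1)$, the Lovász-Schrijver rank is $\Theta(\log n)$, and the Chvátal rank is $\Theta(n^2)$.

(b) The last sentence of Theorem 1(b) places no limit on the number or the supports of the inequalities. The rank remains quadratic after adding all clique and odd-cycle inequalities, or even all valid inequalities with polynomially bounded coefficients.

(c) The graphs are built from a string of signs, and all but an exponentially small fraction of strings work. We do not exhibit an explicit string. The constant $t_0$ given by the proof is large.

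### 4.2 Proof of Theorem 1

**Part (a).** By (F1) we may assume that $P\ne\emptyset$. Take a tree decomposition of width at most $t$, with $O(n)$ bags and maximum degree at most three. Section 3.2 expresses $P$ by a linear program with $O(2^tn)$ nonnegative variables. It suffices to impose normalization at one bag.

By duality, $c\cdot x\le\beta$ is valid for $P$ if and only if there are multipliers $y$ with $M(c,\beta,y)\ge0$. Here $M$ has one row for each variable of the linear program and one row comparing $\beta$ with the dual objective. A row of the first kind involves at most three consistency multipliers, the normalization multiplier, and $t+1$ entries of $c$. Thus every row has at most $t+5$ nonzero entries, each equal to $\pm1$.

By Cramer's rule, the cone $\{z\mid Mz\ge0\}$ is generated by integer vectors with entries bounded by the largest absolute subdeterminant of $M$. By Hadamard's inequality, this is at most $(t+5)^{O(2^tn)}$. Hence, for fixed $t$, the polytope $P$ is described by inequalities with $\log\|c\|_\infty=O(n)$. Now apply (F2).

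**Part (b).** We begin with the banded matrix on which the construction rests.

**Definition 1.** Let $\sigma\in\{-1,1\}^m$. The integer matrix $R=R_\sigma$, of size $(2m+1)\times(2m+2)$, sends $g=(a_0,\dots,a_m,b_0,\dots,b_m)$ to the vector with entries

$$a_i-3a_{i-1}+2\sigma_ib_{i-1},\quad b_i-b_{i-1}\quad(i=1,\dots,m),\qquad\text{and}\qquad a_m.\tag{5}$$

The two rows with index $i$ are said to have *position* $i$, and the last row has position $m+1$. We call $\sigma$ *good* if every integer vector $g$ with $0<b_0\le2^{m/5}$ satisfies

$$\|Rg\|_1\ge\min\{m/20,\ b_0/3\}.\tag{6}$$

Every column of $R$ has $\ell_1$-norm at most $4$. The columns of $a_i$ and $b_i$ meet only rows in positions $i$ and $i+1$. Define $\theta_m=0$ and $\theta_{i-1}=(\theta_i+2\sigma_i)/3$. Then $\kappa=(\theta_0,\dots,\theta_m,1,\dots,1)$ satisfies

$$R\kappa=0,\qquad\kappa\cdot e_*=1,\tag{7}$$

where $e_*$ is the unit vector of the coordinate $b_0$. The next lemma is proved in Appendix A.

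**Lemma 1 (No good approximations).** *The fraction of strings in $\{-1,1\}^m$ that are not good is at most $5\cdot2^{-m/40}$.*

We convert (6) into a rank bound by adapting the argument of [19].

**Lemma 2 (Slow progress).** *Let $m$ exceed a suitable absolute constant, let $\sigma$ be good, and let $1/m\le\tau\le1$. Let $P$ be a 0-1 polytope. Suppose that a point $x^\circ$ and an integer matrix $J$, with $w:=Je_*$, satisfy $\|w\|_1\le m$ and*

*(i) $x^\circ+\tau JR^{T}\zeta\in P$ for every $\zeta\in\{-1,1\}^{2m+1}$;*

*(ii) $x^\circ+\lambda w\notin P$ for every $\lambda>0$.*

*Then every formulation $K$ of $P$ with coefficients at most $2^{m/10}$ in absolute value has Chvátal rank at least $\tau m^2/400$.*

*Proof.* Averaging (i) over $\zeta$ and $-\zeta$ shows that $x^\circ\in P$. For $c\in\mathbb Z^n$, define

$$s(c)=\max_{x\in P}c\cdot(x-x^\circ)\ge0.$$

By (i), $s(c)\ge\tau\|Rg\|_1$ for the integer vector $g=J^Tc$. The coordinate $b_0$ of $g$ equals $c\cdot w$. Put $S=\tau m/20$, so that $1/20\le S\le m$. Then (6) gives

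$$s(c)\ge\min\{S,\ \tau\,c\cdot w/3\}\qquad\text{whenever }0<c\cdot w\le2^{m/5}.\tag{8}$$

For integers $0\le r\le Sm/20$, set $\lambda_r=2^{-m/9}(1+1/S)^{-r}$. We have $\lambda_r\ge2^{-m/9}e^{-m/20}\ge2^{-0.19m}$. For large $m$, it follows that $S\,2^{-m/5}\le\lambda_r\le\tau/3$. Consequently no integer vector $c$ satisfies

$$s(c)<\lambda_r\,c\cdot w<S.\tag{9}$$

Indeed, (9) implies $0<c\cdot w<2^{m/5}$, and then contradicts (8).

We show by induction that $x_r:=x^\circ+\lambda_rw$ lies in $K^{(r)}$. If $x_r$ violates an inequality $c\cdot x\le\beta$ that is valid for $P$, then the first inequality in (9) holds. So in each case it suffices to derive the second.

For $r=0$, every defining inequality of $K$, including the bounds of the cube, has

$$\lambda_0\,c\cdot w\le2^{-m/9}\cdot m2^{m/10}<1/20\le S.$$

Thus none is violated. For $r\ge1$, suppose that $x_r$ violates the cut $c\cdot x\le\lfloor\beta\rfloor$, where $\beta$ is the maximum of $c\cdot x$ over $K^{(r-1)}$. By induction,

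$$c\cdot x_{r-1}\le\beta<\lfloor\beta\rfloor+1<c\cdot x_r+1.$$

Since $\lambda_{r-1}-\lambda_r=\lambda_r/S$, this gives $\lambda_r\,c\cdot w<S$, a contradiction.

By (ii), $x_r\notin P$. Hence $K^{(r)}\ne P$ for all integers $r\le Sm/20=\tau m^2/400$. □

It remains to realize (i) and (ii) in a stable set polytope.

**Definition 2.** Let $\Phi$ be a CNF formula, and let $U$ be a subset of its variables. Give every variable $y$ of $\Phi$ three new variables $y^1,y^2,y^3$, called its *shares*. Form a formula $\Phi^\oplus$, on the shares and on $U$, with two kinds of clauses:

1. For each clause of $\Phi$, consider all assignments to the shares of its variables whose parities $y^1\oplus y^2\oplus y^3$ falsify it. Include one clause excluding each such assignment.
2. For each $u\in U$, include the eight clauses of width four that express $u=u^1\oplus u^2\oplus u^3$.

The graph $G(\Phi,U)$ comes from the usual reduction of satisfiability to the stable set problem. Each variable of $\Phi^\oplus$ gives two adjacent vertices, one for each of its literals. Each clause $C$ gives a clique with vertices $(C,\ell)$ for $\ell\in C$. The vertex $(C,\ell)$ is also adjacent to the literal vertex $\neg\ell$.

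For $p\in\mathbb R^U$, let $z(p)$ have value $1/2$ at the literals of shares, values $p_u$ and $1-p_u$ at the literals $u$ and $\neg u$, and value $1/|C|$ at $(C,\ell)$. The following lemma is proved in Appendix B.

**Lemma 3 (Concealing auxiliary variables).** *Let $p\in[1/4,3/4]^U$. Then $z(p)\in\mathrm{STAB}(G(\Phi,U))$ if and only if some distribution on the satisfying assignments of $\Phi$ has $\Pr(u=1)=p_u$ for all $u\in U$.*

*The formula.* We describe it in a form that also serves for Theorem 2. Fix a good $\sigma$ and $0<\tau\le1/16$. Suppose that $y$ is a list of Boolean variables and that $\eta(y)\in\{-1,0,1\}^{2m+1}$ has the following property:

$$\text{for every }\zeta\in\{-1,1\}^{2m+1},\text{ some distribution of }y\text{ has }\mathbb E\,\eta(y)=16\tau\zeta.\tag{10}$$

For each column $j$ of $R$, introduce variables $u_{j,1},\dots,u_{j,16}$. These form $U$. Let $\Phi$ express the equations

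$$u_{j,1}+\dots+u_{j,16}=8+\big(R^T\eta(y)\big)_j,\tag{11}$$

each written as a CNF in the variables on which it depends.

Put $x^\circ=z(1/2,\dots,1/2)$. Let column $j$ of $J$ have entry $1$ at the sixteen literals $u_{j,i}$, entry $-1$ at their negations, and $0$ elsewhere. In particular $\|w\|_1=32$. We check (i) and (ii) for $P=\mathrm{STAB}(G(\Phi,U))$.

For (i), draw $y$ as in (10). The right side of (11) is an integer between $4$ and $12$. Choose the bits $u_{j,i}$ uniformly subject to having this sum. Then

$$\Pr(u_{j,i}=1)=\tfrac12+\tau(R^T\zeta)_j\in[\tfrac14,\tfrac34],$$

and Lemma 3 gives (i).

For (ii), since $x^\circ\in P$ and $P$ is convex, we may assume that $\lambda\le1/4$. If $x^\circ+\lambda w\in P$, then Lemma 3 and (11) give a distribution with $R^T\,\mathbb E\,\eta(y)=16\lambda e_*$. Taking the inner product with $\kappa$ and using (7) yields $\lambda=0$.

*Bounded bandwidth.* Take one variable $y_\rho$ for each row $\rho$ of $R$, and put $\eta_\rho=2y_\rho-1$. Then (10) holds with $\tau=1/16$. Assign to stage $i$ the vertices arising from the rows in position $i$ and from the equations and bits of the columns $a_i,b_i$. Each equation (11) has at most $19$ variables, so each stage has a bounded number of vertices. Edges join equal or consecutive stages. Thus $G(\Phi,U)$ has $\Theta(m)$ vertices, bounded bandwidth and bounded degree.

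*Degree three.* Replace every vertex $v$ of degree $d$ by a path $v_1,v_1',v_2,\dots,v_{d-1}',v_d$, and attach one of its former edges to each $v_i$. The bandwidth and the number of vertices grow by constant factors. We also allow further components to be added to the graph.

Define an affine map $\varphi$ by giving $\varphi(x)$ the value $x_v$ at each $v_i$, the value $1-x_v$ at each $v_i'$, and the value $0$ on the further components. Then $\varphi(x)$ lies in the new stable set polytope if and only if $x$ lies in the old one. Indeed, $\varphi$ maps stable sets to stable sets. Conversely, $\varphi(x)$ is tight on every edge of the new paths, so any stable set in a convex decomposition of $\varphi(x)$ alternates along each path and is the image of a stable set. Hence (i) and (ii) persist for $\varphi(x^\circ)$, with $J$ multiplied by the linear part of $\varphi$. The norm $\|w\|_1$ stays bounded.

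Given $n$, choose $m=\Theta(n)$ so that the resulting graph has at most $n/2$ vertices, and pad it with isolated vertices. Lemma 2 gives rank at least $m^2/6400$ for every formulation with coefficients bounded by $2^{m/10}$. This proves part (b). □

### 4.3 Proof of Theorem 2

**Upper bound.** Fix an elimination forest of height $h$, with roots at depth one. For a vertex set $W$ closed under taking ancestors, let $K_W\subseteq[0,1]^W$ be defined by the inequalities supported in $W$, and let $P_W$ be its integer hull. Say that $x$ *fails on* $W$ if $x_W\notin P_W$. By Section 3.2, this means that there is no family $(\mu_v)_{v\in W}$ satisfying conditions 1–3, where $\mu_v$ is a distribution on the assignments to $v$ and its ancestors.

Let $x\notin P$. We construct ancestor-closed sets $W_1,\dots,W_h$, where $W_j$ contains only vertices of depth at most $j$. We maintain that $x$ fails on the union of $W_j$ with all descendants of its vertices of depth $j$. Since $P$ is a product over the trees of the forest, $x$ fails on one tree. Let $W_1$ consist of its root.

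Given $W_j$, let $\mathcal C_0$ be the convex set of families satisfying conditions 1–3 on $W_j$. It lies in a space of dimension at most $2^j|W_j|$. For each child $v$ of a depth-$j$ vertex of $W_j$, let $\mathcal C_v\subseteq\mathcal C_0$ be the convex set of families that extend to the whole subtree of $v$.

Extensions to different subtrees do not interact, so all these sets have empty intersection. By Helly's theorem, at most $2^j|W_j|+1$ of them already have empty intersection. Add the corresponding children to $W_j$ to obtain $W_{j+1}$. The invariant is preserved, and $|W_{j+1}|\le2^{j+1}|W_j|$.

Thus $x$ fails on a set $W=W_h$ of size at most $2^{h(h+1)/2}$. By (1) and induction, $K^{(r)}$ projects into $K_W^{(r)}$. By (F3), the latter equals $P_W$ for some $r\le2^{h^2+O(h)}$, with a bound independent of $x$. Hence $x\notin K^{(r)}$.

**Lower bound.** We let a single variable represent many rows of $R$. Let $k$ be large and put $m=2^{k^2}-2$. Write each position $i\in\{1,\dots,m+1\}$ with $k$ digits in base $2^k$. Let $\pi(i)$ be the string of digits preceding its last nonzero digit. The strings of length less than $k$ form a tree of height $k$ under the prefix order.

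For consecutive positions, one of $\pi(i)$ and $\pi(i+1)$ is a prefix of the other. If neither position ends in zero, the strings are equal. Otherwise, the string of the position ending in zero is a prefix of the first $k-1$ digits of the other position.

Give each row an *address* of $k+1$ bits. It records the last nonzero digit of its position and which of the at most two rows in that position it is. A row is determined by its string and its address.

Let $y$ consist of a register of $k+1$ bits and one bit $y_\pi$ for each string $\pi$. For a row $\rho$ in position $i$, put

$$\eta_\rho(y)=\begin{cases}2y_{\pi(i)}-1&\text{if the register holds the address of }\rho,\\0&\text{otherwise.}\end{cases}$$

Given $\zeta$, choose the register uniformly. Then set the bits $y_\pi$ so that $\eta_\rho=\zeta_\rho$ for all rows with the chosen address. This proves (10) with $\tau=2^{-k-5}$. By Lemma 2, the edge relaxation of $G(\Phi,U)$ has Chvátal rank at least $\tau m^2/400=2^{2k^2-O(k)}$.

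To build an elimination forest, place the $6(k+1)$ literal vertices of the register's shares on a path at the top. Below it place the tree of strings, replacing each $\pi$ by a path on the six literal vertices of the shares of $y_\pi$.

Equation (11) for a column $j$ involves only the register, sixteen bits of $U$, and at most two bits $y_\pi$, whose strings are comparable. Below the longer of these strings, attach a path on the $128$ literal vertices of the bits $u_{j,i}$ and their shares. Below that, attach each clause clique belonging to this column as a separate path, of at most $3(k+19)$ vertices. The total height is at most $15k+191$. Taking $k=\lfloor(h-191)/15\rfloor$ completes the proof. □

### 4.4 Proof of Theorem 3(a)

By (3), it suffices to treat $N_0$. The definition gives $N_0(K_1\times K_2)\subseteq N_0(K_1)\times N_0(K_2)$. It also gives $N_0(K)\cap F\subseteq N_0(K\cap F)$ for a face $F$ of the cube, because a convex combination lying in $F$ uses only points of $F$.

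We use induction on the height $h$ of an elimination forest, the case $h=0$ being trivial. By the first inclusion, we may assume that the forest is a tree, with root $v$. By the second,

$$N_0^h(K)\subseteq\operatorname{conv}\bigcup_{b\in\{0,1\}}N_0^{h-1}\big(K\cap\{x_v=b\}\big).$$

Fixing $x_v$ leaves a system of treedepth at most $h-1$. By induction the right side is contained in $P$. □

## 5 Examples with logarithmic rank

The following two examples prove parts (b) and (c) of Theorem 3. Each places a parity contradiction on a long chain, where locating it amounts to a binary search. The arguments follow the adversary method of [5].

### 5.1 A chain of parity constraints

Let $q=\lfloor(t+1)/2\rfloor\ge3$ and $L=\lfloor n/q\rfloor$. Take blocks $B_1,\dots,B_L$ of $q$ variables each. Any remaining variables are unconstrained and are set to zero below. Require $B_1$ to have even parity, $B_L$ to have odd parity, and consecutive blocks to have equal parity. Write these conditions as clauses, one for each forbidden assignment, and require the literals of each clause to sum to at least one. The treewidth is at most $2q-1\le t$, and $P=\emptyset$.

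We use a standard observation; see [9, 12, 16]. Let $Q\subseteq[0,1]^n$ be convex and let $x\in\{0,\frac12,1\}^n$ be non-integral. Suppose that rounding any one fractional coordinate of $x$, in either direction, gives a point of $Q$. Then $x\in N_+(Q)\cap\mathrm{Sp}(Q)$. For $N_+$, take $Y$ to be the moment matrix of independent bits with means $x_j$. For a split with normal $c$, either $c\cdot x$ is an integer or some fractional coordinate has odd $c_j$. In the latter case, both roundings of that coordinate make $c\cdot x$ an integer.

A *state* is a point of $\{0,\frac12,1\}^n$ together with a nonempty interval $I$ of blocks. Blocks to the left of $I$ are integral and even, blocks to its right are integral and odd, and every block in $I$ has at least three fractional coordinates. Every state lies in $K$. Its *potential* is

$$(q-2)\lfloor\log_2(|I|+1)\rfloor-(\text{number of integral coordinates in blocks of }I).$$

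We claim that a state with potential greater than $r$ survives $r$ rounds of $N_+$ or of $\mathrm{Sp}$. Let $r\ge1$, and round one fractional coordinate, in a block $B$. If at least three fractional coordinates remain in $B$, the result is a state with potential smaller by one.

Otherwise $B$ now has $q-2$ integral coordinates. Let $I'$ be the longer of the two intervals forming $I\setminus\{B\}$. It is nonempty, since the potential was at least two. Complete each block of $I\setminus I'$ uniformly at random, with the parity required on its side of $I'$. Each of these blocks has at least two fractional coordinates, so their means are preserved. The rounded point is therefore an average of states with interval $I'$. The first term of the potential drops by at most $q-2$, and the $q-2$ integral coordinates of $B$ are no longer counted. So the potential is again smaller than the original by at most one.

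The claim follows by induction and the observation. Applied to the point with all block coordinates equal to $\frac12$, it gives rank at least

$$(q-2)\lfloor\log_2(L+1)\rfloor=\Omega(t\log(2n/t)).$$

Together with (3), this proves Theorem 3(b). □

### 5.2 A stable set example

For $L\ge2$, let $H_L$ be the following simple cubic graph. It has disjoint cycles $C_1,\dots,C_L$, of which the first and last are triangles and the others are hexagons. Consecutive cycles are joined by three disjoint edges. The vertices of each hexagon are joined alternately to the preceding and following cycles.

Deleting two edges cannot disconnect $H_L$. If they do not lie on the same $C_i$, every $C_i$ stays connected and joined to its neighbors. If they do, both arcs are attached to a neighboring cycle, and in a hexagon one arc is attached to both. Being cubic, $H_L$ is therefore 3-connected.

For an interval $I$ of at least two cycles, the induced subgraph $H[I]$ is a subdivision of $H_{|I|}$. We call its subdivided edges *threads*.

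Give each edge $e$ a sign $\chi_e$. Require the product of the three signs to be $-1$ at one vertex and $1$ at every other vertex. These equations have no solution. As in [20], we pass to the conflict graph $G$. Its vertices are the pairs $(v,\alpha)$, where $\alpha$ is one of the four assignments satisfying the equation at $v$. Two pairs are adjacent if they disagree on an edge. The graph $G$ has $24(L-1)$ vertices and bounded bandwidth.

Define the affine map

$$y_{v,\alpha}(\chi)=\tfrac14\Big(1+\sum_{e\ni v}\alpha_e\chi_e\Big).$$

On sign vectors satisfying the equation at $v$, this is the indicator of $\alpha$. For every real vector $\chi$, the four values at $v$ sum to one, and those with $\alpha_e=b$ sum to $(1+b\chi_e)/2$. Hence $y(\chi)\in\mathrm{FRAC}(G)$ whenever $y(\chi)\ge0$. On the other hand, $y(\chi)\notin\mathrm{STAB}(G)$, because a stable set containing one pair for each $v$ would solve the equations.

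A *state* is now an interval $I$, with $|I|\ge2$, together with a vector $\bar\chi$. The vector is zero on the edges of $H[I]$, has signs elsewhere, and satisfies the equations at all vertices outside $H[I]$. We claim that

$$|I|\ge3\cdot2^r-1\quad\Longrightarrow\quad y(\bar\chi)\in N_+^r(\mathrm{FRAC}(G)).\tag{12}$$

For $r=0$, every vertex has either no zero edge or at least two, so $y(\bar\chi)\ge0$.

Let $r\ge1$. Complete $\bar\chi$ to a random sign vector $\chi$ by choosing, independently and uniformly on each thread, one of the two assignments satisfying the equations at its interior vertices. Set

$$Y=\mathbb E\big[(1,y(\chi))(1,y(\chi))^T\big]\succeq0.$$

Consider $u=(v,\alpha)$. If $v$ does not have degree three in $H[I]$, then $y_u(\chi)$ is the indicator that $\chi$ agrees with $\alpha$. If it does, the three signs at $v$ are independent and uniform. In both cases, direct computation shows that either $Ye_u=0$ or

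$$Ye_u=y_u(\bar\chi)\,(1,y(\chi')),$$

where $\chi'$ is obtained from $\bar\chi$ by fixing the threads that meet $v$ in accordance with $\alpha$. As $y_u(\chi')=1$, the diagonal condition in (2) holds. Moreover, $Y(e_0-e_u)$ is the sum of the other three columns at $v$. It thus suffices to show that $y(\chi')\in N_+^{r-1}(\mathrm{FRAC}(G))$.

If $v$ is outside $H[I]$, then $\chi'=\bar\chi$ and induction applies. Otherwise, let $I'$ be the longer interval left by removing the cycle of $v$, so that $|I'|\ge3\cdot2^{r-1}-1$. The zero edges of $\chi'$ form a graph $H'$ containing $H[I']$. It is 2-connected, being a subdivision of a 3-connected graph with one vertex or edge deleted.

Choose signs on $E(H')\setminus E(H[I'])$ uniformly, subject to the equations outside $H[I']$. Such signs exist because $H'$ is connected, so any violated equation can be corrected along a path to $H[I']$. Each of these edges lies on a cycle of $H'$, and reversing the signs on that cycle outside $H[I']$ preserves the equations. Each sign therefore has mean zero. Hence $\chi'$ is an average of states with interval $I'$, and (12) follows by induction. Thus the $N_+$-rank of $\mathrm{FRAC}(G)$ is at least $\log_2L-O(1)$.

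Finally, apply the degree reduction of Section 4.2. Its map $\varphi$ sends the old edge relaxation into the new one, and each coordinate of $\varphi$ is $0$, $x_v$ or $1-x_v$. Let $A$ be the matrix with $A(1,x)=(1,\varphi(x))$. If $Y\succeq0$ satisfies (2) for $x$ and a convex set $Q$, then $AYA^T\succeq0$ satisfies (2) for $\varphi(x)$ and $\varphi(Q)$. The rank bound therefore persists, even when further components are present. Choose $L=\Theta(n)$ and use this graph in place of some of the padding vertices in Section 4.2. This proves Theorem 3(c). □

## 6 Conclusion

The treewidth bound of [21] does not extend to the Lovász-Schrijver, split or Gomory-Chvátal procedures. At every sufficiently large fixed treewidth, the first two need a logarithmic number of rounds in the worst case. The third needs a quadratic number, within a logarithmic factor of the bound for arbitrary polytopes in the cube. Bounded treedepth restores a dimension-free guarantee for all three.

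We have not determined the least treewidth at which quadratic Chvátal rank occurs, or the best dependence of $C_t$ on $t$. An explicit sequence of good strings would make the graphs of Theorem 1 explicit.

## A Proof of Lemma 1

Suppose that $\sigma$ is not good. Take an integer vector $g$ with $0<b_0\le2^{m/5}$ and

$$E:=\|Rg\|_1<\min\{m/20,\ b_0/3\}.$$

We show that $\sigma$ is determined by $a_0$, $b_0$ and the vector $Rg$.

Write $f_i=a_i-3a_{i-1}+2\sigma_ib_{i-1}$ and $\Delta_i=a_i-\theta_ib_0$. The recursion for $\theta$ gives

$$3\Delta_{i-1}=\Delta_i+2\sigma_i(b_{i-1}-b_0)-f_i.$$

The difference $b_{i-1}-b_0$ is a sum of distinct entries of $Rg$ other than $f_i$. Hence $|b_{i-1}-b_0|+|f_i|\le E$, and so $3|\Delta_{i-1}|\le|\Delta_i|+2E$. Since $|\Delta_m|=|a_m|\le E$, downward induction gives $|\Delta_i|\le E<b_0/3$ for every $i$.

The recursion also gives $|\theta_i|\le1$ and $\sigma_i\theta_{i-1}\ge1/3$. Therefore

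$$\sigma_i=\operatorname{sign}(a_{i-1})\qquad(i=1,\dots,m).$$

Knowing $a_{i-1}$ and $b_{i-1}$, we can read off $\sigma_i$, and then recover $a_i$ and $b_i$ from $Rg$ by (5). Thus $(a_0,b_0,Rg)$ determines $\sigma$.

Since $|a_0|\le4b_0/3$, there are at most $4\cdot2^{2m/5}$ possible pairs $(a_0,b_0)$. The number of integer vectors of length $2m+1$ and $\ell_1$-norm at most $m/20$ is at most

$$16^{m/20}\sum_{z\in\mathbb Z^{2m+1}}16^{-\|z\|_1}=2^{m/5}\Big(\frac{17}{15}\Big)^{2m+1}.$$

As $(17/15)^2<2^{3/8}$, the number of strings that are not good is at most $5\cdot2^{39m/40}$. □

## B Proof of Lemma 3

The literal pairs and the clause cliques partition the vertex set into cliques. A stable set meeting all of them is the same as a satisfying assignment of $\Phi^\oplus$ together with a choice of one true literal in each clause.

The point $z(p)$ has sum one on each of these cliques. If it is a convex combination of stable sets, then each of those sets meets every clique of the partition. Taking parities of shares gives the required distribution on satisfying assignments of $\Phi$.

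Conversely, draw an assignment from such a distribution. For each variable independently, choose its three shares uniformly subject to their parity. The result satisfies $\Phi^\oplus$. Any two distinct shares are independent uniform bits, and the literal vertices have the means prescribed by $z(p)$.

It remains to select a true literal from each clause $C$, possibly at random, so that every literal has overall probability $1/k$, where $k=|C|$. This is a transportation problem from the outcomes of the assignment to the literals, with total supply and total demand one. By the max-flow min-cut theorem, it is feasible provided that

$$\Pr(\text{some literal of }I\text{ is true})\ge|I|/k\qquad\text{for all }I\subseteq C.\tag{13}$$

For $I=C$ the probability is one. Let $1\le i=|I|<k$.

If $C$ is of the first kind, the number $X$ of true literals in $I$ is a sum of $i$ pairwise independent uniform bits. By the Cauchy-Schwarz inequality,

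$$\Pr(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}=\frac i{i+1}\ge\frac ik.$$

If $C$ is of the second kind, then $k=4$. For $i=1$ the probability is at least $1/4$, since $p_u\in[1/4,3/4]$. For $i=2$ and $i=3$, the set $I$ contains at least one and two share literals, respectively. The probabilities are then at least $1/2$ and $3/4$.

This proves (13). Making these selections in all clauses gives a random stable set with mean $z(p)$. □
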